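# Universal Minmax Convex Sets

Claude

*Autonomous unpublished manuscript*

A nonempty closed convex subset $X$ of a real Banach space $E$ is *universal* if $\inf_{x\in X}\sup_{y\in Y}\langle x,y\rangle=\sup_{y\in Y}\inf_{x\in X}\langle x,y\rangle$ for every nonempty weak\*-closed convex set $Y\subset E^*$. Weakly compact convex sets are universal (von Neumann 1928 [9], Kneser 1952 [7]). This paper determines all universal sets, in every Banach space, by two conditions on their *horizon* in the bidual. The same method determines the proper lower semicontinuous convex functions whose Fenchel duality gap vanishes against every such partner, against every primal feasible partner, or against every primal and dual feasible partner. Attainment of extrema is not required. The last section shows that compactness and interior points do not exhaust the possibilities: every separable nonreflexive space contains a universal set which is not weakly compact and generates a cone with empty interior.

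## 1. Three criteria for duality against all partners

Let $E\subset E^{**}$ be a real Banach space with closed unit ball $B$. Throughout, $X$ is a nonempty closed convex subset of $E$, and $Y$ is a nonempty weak\*-closed convex subset of $E^*$. We write $\delta_A$ for the indicator function of $A$, put $\operatorname{cone}A:=\mathbb R_+A$, and set
$$\delta_Y^+(x):=\sup_{y\in Y}\langle x,y\rangle,\qquad \delta_X^-(y):=\inf_{x\in X}\langle x,y\rangle .$$
Following Greco [5], $(X,Y)$ is a **minmax pair** if $\inf_X\delta_Y^+=\sup_Y\delta_X^-$. It is **feasible** unless the left side is $+\infty$ and the right side is $-\infty$.

The criteria of [5] test this equality by perturbing the pair. The classical minmax theorem has another shape: it asks something of one set and leaves the other free. We determine exactly how much must be asked. Call $X$ **universal** if every pair $(X,Y)$ is minmax, and **feasibly universal** if every feasible pair $(X,Y)$ is minmax.

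For $S\subset E$, let $\widetilde S$ be the union of the weak\* closures in $E^{**}$ of the bounded subsets of $S$. The **directions** and the **horizon** of $S$ are the subsets of $E^{**}$ given by
$$\operatorname{dir}S:=\bigcap_{R>0}\overline{\{x/\|x\|:x\in S,\ \|x\|\ge R\}}^{\,w^*},\qquad \operatorname{hor}S:=(\widetilde S\setminus E)\cup\operatorname{dir}S .$$
A closed convex set is weakly compact iff its horizon is empty. Interiors are taken in the norm topology, of $E$ or of $E^{**}$ as the case may be. Consider the following properties:

(A) $E+\mathbb R\xi$ meets $\operatorname{int}\operatorname{cone}\widetilde X$ for every $\xi\in\operatorname{hor}X$ (*thickness*),

(B) $\langle\xi,y\rangle>0$ for every $\xi\in\operatorname{hor}X$ and every $y\ne0$ with $\delta_X^-(y)\ge0$ (*acuteness*),

(B′) $\langle\xi,y\rangle>0$ for every $\xi\in\operatorname{hor}X$ and every $y\ne0$ with $\delta_X^-(y)=0$ (*weak acuteness*).

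**Theorem 1.1 (A criterion for universal sets).** *A nonempty closed convex subset of a Banach space is universal iff it satisfies* (A) *and* (B).

**Theorem 1.2 (A criterion for feasibly universal sets).** *A nonempty closed convex subset of a Banach space is feasibly universal iff it satisfies* (A) *and* (B′).

By the theorems of Baire and Goldstine, (A) holds whenever $\operatorname{cone}X$ has interior points in $E$. The first three examples separate the three properties.

**(Ex A)** In $\mathbb R\times\ell_2$, let $X:=\mathbb R\times\{x:|x_n|\le1/n\text{ for all }n\}$. No $y\ne0$ is nonnegative on $X$, so (B) holds. But $X$ is unbounded and its cone has empty interior, so (A) fails. □

**(Ex B)** In $c_0$, the ball $e_1+B$ satisfies (A). It violates (B′), with $y=e_1^*$ and $\xi=(0,1,1,\dots)$. □

**(Ex C)** In $\mathbb R^2$, the line $\mathbb R\times\{1\}$ satisfies (A) and (B′), but not (B). □

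**(Ex D)** Let $F\neq\{0\}$ be any Banach space and $X:=\{(x,t)\in F\times\mathbb R:t\ge\|x\|^2\}$. This set has interior points. The functionals nonnegative on it are the nonnegative multiples of $t$, and $t>0$ on its horizon. So $X$ is universal, although it is unbounded and $0$ is on its boundary. □

Let $\Gamma(E)$ be the set of proper lower semicontinuous convex functions on $E$. For $f,g\in\Gamma(E)$ put
$$P:=\inf(f+g),\qquad Q:=\sup_{y\in E^*}\big[\inf(f+y)+\inf(g-y)\big]=\sup_{y\in E^*}\big[-f^*(-y)-g^*(y)\big].$$
The **Fenchel equality** is $P=Q$. The pair $(f,g)$ is **primal feasible** if $P<+\infty$, and **dual feasible** if $Q>-\infty$. With $f$ we associate
$$D:=\operatorname{dom}f,\qquad A_k:=\{x\in kB:f(x)\le k\},\qquad \widehat D:=\bigcup_k\widetilde A_k\subset E^{**}.$$
A **level set** of $f$ is a nonempty set $\{f+\ell\le c\}$ with $\ell\in E^*$ and $c\in\mathbb R$. It is **low** if it can be so written with $f+\ell$ bounded below. A nonzero $y\in E^*$ is a **barrier** if it is bounded below on $D$, and a **support** if it attains its infimum on $D$. For a level set $S$ and a barrier $y$, consider:

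(a) $E+\mathbb R\xi$ meets $\operatorname{int}\widehat D$ for every $\xi\in\operatorname{hor}S$,

(b) $\langle\xi,y\rangle>\inf_Dy$ for every $\xi\in\widetilde S\setminus E$, and $\langle\xi,y\rangle>0$ for every $\xi\in\operatorname{dir}S$.

**Theorem 1.3 (A criterion for Fenchel duality without qualification conditions).** *Let $E$ be a Banach space and $f\in\Gamma(E)$. The Fenchel equality holds*

(1) *for all $g\in\Gamma(E)$ with $(f,g)$ primal and dual feasible, iff* (a) *holds for all low level sets and* (b) *holds for all low level sets and all supports;*

(2) *for all $g\in\Gamma(E)$ with $(f,g)$ primal feasible, iff the conditions in* (1) *hold and $\operatorname{int}D$ meets every half-line on which some $f+\ell$, $\ell\in E^*$, is bounded;*

(3) *for all $g\in\Gamma(E)$, iff* (a) *holds for all level sets and* (b) *holds for all level sets and all barriers.*

Converses of the classical minmax theorem are known when the opponent need not be closed. They characterize weak compactness: see Simons [11] and Greco [5, Theorem 4.3]. For closed opponents, the nearest results concern separation from every disjoint closed convex set, studied by Gale and Klee [4] in finite dimensions and by Ernst, Théra and Zălinescu [2] in reflexive spaces. Ernst and Volle [3] characterized the objectives of finite-dimensional convex programs which never give a Lagrangian gap. Ernst and Théra [1] proved a converse to the interior point condition for duality with attainment.

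Creating a gap with a convex set asymptotic to a boundary ray is a classical idea. Proposition 2.4 carries it out for sets which may have neither rays nor interior points.

## 2. Proof of Theorems 1.1, 1.2 and 1.3

For $f=\delta_X$ and $g=\delta_Y^+$ we have $P=\inf_X\delta^+_Y$, $Q=\sup_Y\delta^-_X$ and $\widehat D=\widetilde X$. Thus sets and functions can be treated together. Properties (a) and (b) are invariant under translations of $f$.

By Baire's theorem, an interior point of the union of an increasing sequence of closed convex sets in a Banach space is interior to one of them. We apply this to the sets $A_k$, $\widetilde A_k$ and $[0,k]\widetilde A_k$, and obtain:

(1) $E\cap\operatorname{int}\widehat D=\operatorname{int}D$;

(2) if $0\in D$, a linear subspace of $E^{**}$ meets $\operatorname{int}\operatorname{cone}\widehat D$ iff it meets $\operatorname{int}\widehat D$.

The definition of $Q$ gives

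(3) $Q\le\liminf_n\big(f(x_n)+g(z_n)\big)$ whenever $\|x_n-z_n\|\to0$.

**Lemma 2.1.** *Let $y\in E^*$ be bounded below on a nonempty convex set $S$. Then $y\ge0$ on $\operatorname{dir}S$. If $y$ vanishes somewhere on $\operatorname{dir}S$, the slices $S\cap\{y<c\}$, $c>\inf_Sy$, are all unbounded. Otherwise they are all bounded.*

**Proof.** The first assertion is clear, and $y$ vanishes on the directions of an unbounded slice. Suppose that $y$ vanishes at a direction of $S$, and let $s\in S$. For $R>1$ choose $x\in S$ with $\|x\|\ge R^2$ and $|\langle x,y\rangle|\le\|x\|/R^2$. The point $s_R:=s+R(x-s)/\|x\|$ lies in $S$. Moreover $\|s_R\|\ge R-\|s\|$, and $\langle s_R,y\rangle\to\langle s,y\rangle$ as $R\to\infty$. □

The next lemma is the familiar gliding hump; compare [12].

**Lemma 2.2.** *If $\varphi_1,\varphi_2,\dots$ are functionals of norm one on a Banach space, there is a vector $w$ with $|\varphi_k(w)|\ge4^{-k}$ for all $k$.*

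**Proof.** Choose successively unit vectors $w_k$ with $|\varphi_k(w_k)|\ge2/3$ and $\varphi_k(w_k)\,\varphi_k(\sum_{j<k}4^{-j}w_j)\ge0$. Take $w:=3\sum_j4^{-j}w_j$ and use $\sum_{j>k}4^{-j}=4^{-k}/3$. □

Call a functional $y$, bounded below on $S$, **flat** at $\xi\in\operatorname{hor}S$ if either $\xi\in\widetilde S\setminus E$ and $\langle\xi,y\rangle=\inf_Sy$, or $\xi\in\operatorname{dir}S$ and $\langle\xi,y\rangle=0$.

**Proposition 2.3 (Every gap is visible on the horizon).** *Let $f,g\in\Gamma(E)$ with $Q<P$, and let $\ell\in E^*$ be such that $g-\ell$ is bounded below. Then there are a level set $S=\{f+\ell\le c\}$ and $\xi\in\operatorname{hor}S$ for which one of the following holds:*

(i) *some $y\ne0$ with $\sup_{\operatorname{dom}g}y=\inf_Dy=\inf_Sy$ is flat at $\xi$;*

(ii) *$E+\mathbb R\xi$ misses $\operatorname{int}\operatorname{cone}\widehat D$;*

(iii) *$P=+\infty$, $Q=-\infty$, $\xi\in\operatorname{dir}S$, and $\langle\xi,y\rangle=0$ for some $y$ with $\sup_{\operatorname{dom}g}y<\inf_Dy$.*

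*If $0\in D\cap\operatorname{dom}g$, then in addition $\xi\in\widehat D$, and $f+g$ is bounded on $\mathbb R_+\xi$ whenever $\xi\in E$.*

**Proof.** The function $v(b):=\inf_x(f(x)+g(x+b))$ is convex, with $\operatorname{dom}v=\operatorname{dom}g-D$, $v(0)=P$ and $v^{**}(0)=Q$. Let $\bar v$ be its lower semicontinuous hull. Either $\bar v$ is proper and $v^{**}=\bar v$, or $v^{**}\equiv-\infty$ and $\bar v=-\infty$ on $\overline{\operatorname{dom}v}$ (see [13, Chapter 2]). This leaves two cases.

*First case: $Q=-\infty$ and $0\notin\overline{\operatorname{dom}v}$.* Then $P=+\infty$, and there is $y$ with $\sup_{\operatorname{dom}g}y<m:=\inf_Dy$. Since $g-\ell-ny$ is bounded below, $f+\ell+ny$ is not. Choose $x_n\in D$ with
$$(f+\ell)(x_n)+n(\langle x_n,y\rangle-m)\le-n .$$
Then $x_n\in S:=\{f+\ell\le0\}$. As $f$ has a continuous affine minorant, we get $\|x_n\|\to\infty$ and $0\le n(\langle x_n,y\rangle-m)\le \text{const}\cdot(1+\|x_n\|)$. Any weak\* cluster point $\xi$ of $x_n/\|x_n\|$ satisfies (iii).

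*Second case: $\bar v(0)<v(0)$.* There are a real $\alpha<P$ and points $x_n,z_n$ with
$$\|x_n-z_n\|\to0,\qquad f(x_n)+g(z_n)\le\alpha. \tag{$*1$}$$
Since $g-\ell$ is bounded below, all $x_n$ lie in one level set $S=\{f+\ell\le c\}$. Put $G_k:=\{z\in kB:g(z)\le k\}$, and fix $a\in D$ and $b\in\operatorname{dom}g$. Passing to a subsequence, we have one of two situations.

- The sequence $(x_n)$ is bounded. Let $\xi$ be a weak\* cluster point. If $\xi\in E$, weak lower semicontinuity gives $f(\xi)+g(\xi)\le\alpha<P$, which is absurd. So $\xi\in\widetilde S\setminus E$. Both $f(x_n)$ and $g(z_n)$ are bounded, so $\xi\in\widetilde A_j\cap\widetilde G_j$ for some $j$.
- The norms $r_n:=\|x_n\|\ge1$ tend to $\infty$. Let $\xi\in\operatorname{dir}S$ be a weak\* cluster point of $x_n/r_n$. By $(*1)$ and the affine minorants, $f(x_n)/r_n$ and $g(z_n)/r_n$ are bounded above. By convexity, $a+(x_n-a)/r_n\in A_j$ and $b+(z_n-b)/r_n\in G_j$ for some $j$ and all $n$. So $a+\xi\in\widetilde A_j$ and $b+\xi\in\widetilde G_j$.

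No set $\overline{A_k-G_k}$ contains a ball $rB$, $r>0$. Otherwise, successive approximation would write each point of $\frac r2B$ as $\sum_{i\ge1}2^{-i}(a_i-b_i)$ with $a_i\in A_k$ and $b_i\in G_k$. These two sets are closed, bounded and convex, so $\frac r2B\subset A_k-G_k$. Then $v\le2k$ near $0$, whence $\bar v(0)=v(0)$, a contradiction. By separation, for all large $k$ there is $y_k\in E^*$ with
$$\|y_k\|=1,\qquad\langle x-z,y_k\rangle\ge-1/k\quad\text{for }x\in\widetilde A_k,\ z\in\widetilde G_k. \tag{$*2$}$$

Suppose that $(y_k)$ has a weak\* cluster point $y\ne0$. Then $\sup_{\operatorname{dom}g}y\le\inf_Dy$. By $(*1)$ these numbers are equal, and $\langle x_n,y\rangle$ tends to their common value. This gives (i).

Otherwise $y_k\to0$ weak\*. Apply $(*2)$ to $(\xi,b)$ and $(a,\xi)$ in the first situation, and to $(a+\xi,b)$ and $(a,b+\xi)$ in the second. We get $\langle\xi,y_k\rangle\to0$, so $y_k\to0$ pointwise on $E+\mathbb R\xi$. Taking $z=b$ in $(*2)$ also gives, for each $j$,
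$$\liminf_k\ \inf\{\langle x,y_k\rangle:x\in[0,j]\widetilde A_j\}\ge0 .$$
Since $\|y_k\|=1$, no ball centered in $E+\mathbb R\xi$ is contained in $[0,j]\widetilde A_j$. By Baire's theorem, (ii) holds.

Finally, let $0\in D\cap\operatorname{dom}g$. Then we are in the second case, and the choice $a=b=0$ shows that $\xi\in\widehat D$. If $\xi\in E$, we are in the second situation. For $t\ge0$, convexity and $(*1)$ give
$$\limsup_n\big(f(tx_n/r_n)+g(tz_n/r_n)\big)\le f(0)+g(0).$$
Hence $\alpha<(f+g)(t\xi)\le f(0)+g(0)$. □

**Proposition 2.4 (Construction of an opponent).** *Let $C_1\subset C_2\subset\cdots$ be bounded convex subsets of $E$ containing $0$, and put $C:=\bigcup_kC_k$, $\widehat C:=\bigcup_k\widetilde C_k$. Let $S$ be a convex set each of whose bounded subsets lies in some $C_k$, and let $\xi\in\operatorname{hor}S$. Assume that either*

(α) *some $y\ne0$ with $\inf_Sy=\inf_Cy=:m$ is flat at $\xi$, or*

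(β) *$E+\mathbb R\xi$ misses $\operatorname{int}\widehat C$.*

*Then there is a closed convex set $Z\subset E$ with $Z\cap C=\emptyset$ and $\operatorname{dist}(Z,S)=0$.*

**Proof.** *First step.* Under (β), for every $k$, every $\varepsilon>0$ and every finite $\Phi\subset C$, there is $y'\in E^*$ with
$$\|y'\|=1,\qquad y'\ge-\varepsilon\text{ on }C_k,\qquad|y'|\le\varepsilon\text{ on }\Phi,\qquad\langle\xi,y'\rangle=0. \tag{$*3$}$$

Indeed, fix $s\in S$. Put $\zeta:=\xi$ if $\xi\in\widetilde S\setminus E$, and $\zeta:=s+\xi$ otherwise. In the latter case $\zeta$ is in the weak\* closure of the bounded subset $\{s+(x-s)/\|x\|:x\in S,\ \|x\|\ge1\}$ of $S$. So in both cases $\zeta\in\widehat C$. Enlarge $\Phi$ and $k$ so that $0,s\in\Phi$ and $\Phi\cup\{\zeta\}\subset\widetilde C_k$.

Let $q$ be the barycenter of the $N$ points of $\Phi\cup\{\zeta\}$. By (β), $q$ is not interior to the weak\* compact convex set $\widetilde C_k$. So for each $r>0$ there is a unit $y'\in E^*$ with $y'\ge\langle q,y'\rangle-r$ on $\widetilde C_k$. Since $\langle q,y'\rangle$ is the mean of the values of $y'$ on $\Phi\cup\{\zeta\}$, these values differ from it by at most $Nr$. One of them is $0$. Therefore
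$$y'\ge-2Nr\text{ on }C_k,\qquad |y'|\le2Nr\text{ on }\Phi,\qquad|\langle\xi,y'\rangle|\le4Nr .$$
If $\xi\ne0$, fix $y^0$ with $\langle\xi,y^0\rangle=1$, replace $y'$ by $y'-\langle\xi,y'\rangle y^0$, and normalize. As $C_k$ is bounded, $(*3)$ follows for small $r$.

*Second step.* We find points $x_n\in S$ such that
$$\bigcap_N\overline{\operatorname{conv}}\{x_n:n\ge N\}=\emptyset. \tag{$*4$}$$
Under (α) they will also satisfy $\langle x_n,y\rangle<m+1/n$. Under (β) we also find $h\in E^*$ and unit functionals $y_k\in E^*$ with
$$y_k\ge-8^{-k}\text{ on }C_k,\qquad\langle x_n,y_k\rangle\le8^{-k}(1+\langle x_n,h\rangle)\quad\text{for all }n,k. \tag{$*5$}$$
The choice is inductive. Under (β), once $x_1,\dots,x_{n-1}$ are known, we take $y_n$ from $(*3)$ with $k=n$, $\varepsilon=8^{-n}$ and $\Phi=\{x_1,\dots,x_{n-1}\}$.

Suppose that $\xi\in\widetilde S\setminus E$. Here we use a selection in the manner of James [6]. Before choosing $x_n$, take $h_n\in E^*$ vanishing at $x_1,\dots,x_{n-1}$, with $\langle\xi,h_n\rangle=1$ and $\|h_n\|\le2/\operatorname{dist}(\xi,E)$. This is possible because, for a finite-dimensional $F\subset E$, the norm of $\xi$ on $F^\perp$ is $\operatorname{dist}(\xi,F)$. Choose $x_n\in S$ so weak\*-close to $\xi$ that $\langle x_n,h_k\rangle>1/2$ for $k\le n$. Require also $\langle x_n,y\rangle<m+1/n$ under (α), and $|\langle x_n,y_k\rangle|<8^{-k}$ for $k\le n$ under (β).

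Then $(*5)$ holds with $h=0$. The bounded sequence $(h_k)$ tends to $0$ pointwise on the closed span of the $x_n$, whereas every $h_k$ is at least $1/2$ on the intersection in $(*4)$. So that intersection is empty.

Suppose instead that $\xi\in\operatorname{dir}S$ (under (α), that $y$ is flat at $\xi$ as a direction). Choose $x_n\in S$ with $\|x_n\|\ge8^n$. Under (α), require $\langle x_n,y\rangle<m+1/n$, as Lemma 2.1 allows. Under (β), require $|\langle x_n,y_k\rangle|\le32^{-n}\|x_n\|$ for $k\le n$, which is possible because $\langle\xi,y_k\rangle=0$. Lemma 2.2, applied on $E^*$, gives $h$ with
$$|\langle x_n,h\rangle|\ge4^{-n}\|x_n\|\ge2^n .$$
Under (β) it follows that $|\langle x_n,y_k\rangle|\le8^{-k}(1+|\langle x_n,h\rangle|)$ for all $n,k$. Change the sign of $h$ if necessary, and keep only a subsequence of $(x_n)$ on which $h$ is positive. Then $\langle x_n,h\rangle\to+\infty$, which gives $(*4)$, and the other requirements hold too.

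*Third step.* Under (α), choose $w\in E$ with $\langle w,y\rangle=1$. Under (β), use Lemma 2.2 to choose $w\in E$ with $\langle w,y_k\rangle\ge4^{-k}$ for infinitely many $k$. Set
$$Z:=\overline{\operatorname{conv}}\{x_n-\tfrac2nw:n\ge1\}.$$
Clearly $\operatorname{dist}(Z,S)=0$. Suppose that $x\in Z\cap C$. Then $x=\lim_j(u_j-\tau_jw)$, where $u_j=\sum_na_n^jx_n$ is a finite convex combination and $\tau_j=\sum_n2a^j_n/n$. We may assume that $\tau_j\to\tau$. If $\tau=0$, then $a_n^j\to0$ for each $n$, and $x$ belongs to the intersection in $(*4)$. Thus $\tau>0$.

Under (α), $\langle u_j,y\rangle\le m+\tau_j/2$. Hence $\langle x,y\rangle\le m-\tau/2$, contrary to $x\in C$.

Under (β), the second inequality of $(*5)$ passes to $u_j$, and then to the limit $x+\tau w$. For large $k$ we also have $x\in C_k$, and so
$$\tau\langle w,y_k\rangle\le8^{-k}\big(2+\langle x+\tau w,h\rangle\big).$$
This contradicts the choice of $w$. □

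We use Proposition 2.4 in two forms, discarding finitely many $k$ if necessary. In the *affine form*, $0\in D$ and $C_k=A_k$. In the *conic form*, $C_k=[0,k]A_k$, so that $C=\operatorname{cone}D$ and $\widehat C=\operatorname{cone}\widehat D$.

**Lemma 2.5.** *Let $Z$ be a nonempty closed convex set disjoint from $\operatorname{cone}D$. Then $Y_Z:=\{y\in E^*:y\le-1\text{ on }Z\}$ is nonempty, and $p_Z:=\delta^+_{Y_Z}$ satisfies $p_Z\le-1$ on $Z$ and $p_Z\ge0$ on $D$.*

**Proof.** Let $x\in D$ and $\theta>0$. The compact segment $[0,x/\theta]$ misses $Z$, so some $y$ satisfies $\sup_Zy<\min\{0,\langle x,y\rangle/\theta\}$. Rescale $y$ so that $\sup_Zy=-1$. Then $y\in Y_Z$ and $\langle x,y\rangle>-\theta$. □

**Proof of Theorem 1.2.** *"If part".* Let $(X,Y)$ be feasible and not minmax. Apply Proposition 2.3 to $f=\delta_X$, $g=\delta^+_Y$ and any $\ell\in Y$. Note that $\operatorname{hor}S\subset\operatorname{hor}X$. Feasibility excludes (iii), and (A) excludes (ii). In case (i), $\operatorname{dom}g$ is a cone, so $\delta_X^-(y)=\sup_{\operatorname{dom}g}y=0$ and $\langle\xi,y\rangle=0$. This contradicts (B′).

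*"Only if part".* If (A) or (B′) fails, the conic form of Proposition 2.4 applies to $f=\delta_X$ and $S=X$. With the resulting $Z$, Lemma 2.5 and $\operatorname{dist}(Z,X)=0$ give
$$\sup_{Y_Z}\delta_X^-\le-1<0\le\inf_X\delta^+_{Y_Z}.$$
If the last term is finite, $(X,Y_Z)$ is feasible and not minmax. Otherwise take $Y:=\{y:y\le0\text{ on }Z\}\supset Y_Z$. Then $\sup_Y\delta^-_X=0$ and $\inf_X\delta_Y^+=+\infty$, with the same conclusion. □

**Proof of Theorem 1.1.** *"If part".* Cases (i) and (ii) of Proposition 2.3 are excluded as before. In case (iii) we have $\delta^-_X(y)>0$ and $\langle\xi,y\rangle=0$, contrary to (B).

*"Only if part".* Theorem 1.2 gives (A) and (B′). If (B) fails, some $y$ with $\delta_X^-(y)>0$ vanishes at a direction of $X$. By Lemma 2.1, $y$ has an unbounded slice in $X$. By uniform boundedness, some $h\in E^*$ is unbounded below on that slice. For $Y:=h+\mathbb R_+y$ we then have $\delta_Y^+=+\infty$ on $X$ and $\delta_X^-=-\infty$ on $Y$. □

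**Proof of Theorem 1.3.** *Part* (3), *"if".* In Proposition 2.3, (a) excludes (ii), and (b) excludes (i) and (iii).

*Part* (3), *"only if".* Translate so that $0\in D$, and let $S=\{f+\ell\le c\}$. If (a) or the first half of (b) fails, the affine form of Proposition 2.4 provides a set $Z$. For $g:=\ell+\delta_Z$ we have $P=+\infty$, while $Q\le c$ by (3§2).

If the second half of (b) fails, $y$ has an unbounded slice in $S$. Choose $h\in E^*$ unbounded below on it, and put
$$g:=\ell+h+\delta_{\{y\le\inf_Dy-1\}}.$$
Then $P=+\infty$. The function $g-y'$ is bounded below only for $y'=\ell+h+ty$ with $t\ge0$, and for these $f+y'$ is unbounded below. So $Q=-\infty$.

*Part* (1), *"if".* Suppose there is a gap. By dual feasibility, we can apply Proposition 2.3 with an $\ell$ for which both $f+\ell$ and $g-\ell$ are bounded below. Then $S$ is low and (iii) is impossible. In case (i), $y$ attains its infimum over $D$ at each point of $D\cap\operatorname{dom}g$, so it is a support. Thus (b) excludes (i), and (a) excludes (ii).

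*Part* (1), *"only if".* Suppose the conditions fail for $S=\{f+\ell\le c\}$, where $\mu:=\inf(f+\ell)$ is finite. Translate so that $0\in D$ and, if it is (b) that fails, so that the support $y$ is minimal on $D$ at $0$. Increase $c$ so that $0\in S$. By (2§2), the conic form of Proposition 2.4 applies and gives a set $Z$. For $L>c-\mu$ put
$$g:=\ell+L\max\{p_Z,-1\}.$$
The pair $(f,g)$ is primal feasible because $g(0)=0$, and dual feasible because $g-\ell\ge-L$. Lemma 2.5 and (3§2) give $Q\le c-L<\mu\le P$.

*Part* (2), *"if".* Suppose there is a gap, and translate so that $0\in D\cap\operatorname{dom}g$. Proposition 2.3 gives $S=\{f+\ell\le c\}$ and $\xi\in\widehat D\cap\operatorname{hor}S$ such that
$$E+\mathbb R\xi\text{ misses }\operatorname{int}\widehat D,\quad\text{or}\quad\langle\xi,y\rangle=0=\min_Dy\ \text{ for some }y\ne0. \tag{$*6$}$$
By (a) and (b), $\xi$ is therefore in the horizon of no low level set. Fix $\ell_1$ with $f+\ell_1$ bounded below. Each $A_k$ lies in a level set of the form $\{f+\ell_1\le c_1\}$. Since $\xi\in\widehat D$, it follows that $\xi\in E$, and hence $\xi\in\operatorname{dir}S$.

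Suppose that $\xi=0$, and increase $c$ so that $0\in S$. If $x\in S$, $\|x\|\ge R$ and $|\langle x,\ell_1-\ell\rangle|\le\|x\|/R$, then $Rx/\|x\|\in\{f+\ell_1\le c+1\}$. For each $R$, such points $x$ exist with $x/\|x\|$ in any given weak neighborhood of $0$. So $0$ is a direction of a low level set, a contradiction.

Thus $H:=\mathbb R_+\xi$ is a half-line on which $f+g$ is bounded. The convex functions $t\mapsto f(t\xi)$ and $t\mapsto g(t\xi)$ then have finite opposite slopes $\sigma$ and $-\sigma$ at infinity. The functions $f(t\xi)-\sigma t$ and $g(t\xi)+\sigma t$ are nonincreasing with bounded sum, so each is bounded. By hypothesis $H$ meets $\operatorname{int}D$. In view of (1§2), this contradicts both alternatives of $(*6)$.

*Part* (2), *"only if".* The conditions of part (1) are necessary. Let $f+\ell$ be bounded on a half-line $H$ which misses $\operatorname{int}D$. Translate so that $H=\mathbb R_+\xi$ with $\|\xi\|=1$. The conic form of Proposition 2.4 applies to $S=H$. Indeed, if $\operatorname{int}D=\emptyset$, then (β) holds by (1§2) and (2§2). Otherwise, separating $H$ from $\operatorname{int}D$ gives (α).

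Replace the resulting $Z$ by $\{z\in Z:\operatorname{dist}(z,H)\le1\}$, and put $M:=\overline{[0,1]Z}$. We claim that $M\cap D\subset H$. Let $x=\lim t_jz_j\in D$ with $z_j\in Z$ and $t_j\to t\in[0,1]$. If $t>0$, then $x/t\in Z\cap\operatorname{cone}D$, which is impossible. So $\operatorname{dist}(t_jz_j,H)\le t_j\to0$, and $x\in H$.

For $g:=\ell+Lp_Z+\delta_M$ we have $g(0)=0$ and, for large $L$,
$$Q\le\sup_H(f+\ell)-L<\inf_H(f+\ell)\le P<+\infty. \qquad\square$$

## 3. Some classes of universal sets and functions

In a reflexive space the horizon consists of directions only, and the criteria become elementary. The first proposition covers the Hilbert space setting of [5].

**Proposition 3.1 (Universal sets in reflexive spaces).** *Let $E$ be reflexive. Then $X$ is universal (resp. feasibly universal) iff either $X$ is bounded, or $\operatorname{cone}X$ has interior points and every $y\ne0$ with $\delta^-_X(y)\ge0$ (resp. $=0$) has bounded slices in $X$.*

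**Proof.** We have $\widetilde X=X$ and $\operatorname{hor}X=\operatorname{dir}X$, which is empty iff $X$ is bounded. Apply Theorems 1.1 and 1.2 and Lemma 2.1. □

In finite dimensions this says that $X$ is universal iff each of its nonzero recession vectors is interior to $\operatorname{cone}X$. For functions on reflexive spaces, two of the three criteria depend only on the domains of $f$ and $f^*$.

**Proposition 3.2 (Fenchel duality in reflexive spaces).** *Let $E$ be reflexive, $f\in\Gamma(E)$ and $D^*:=\operatorname{dom}f^*$.*

(1) *The Fenchel equality holds for all $g\in\Gamma(E)$ iff $D=E$, or $D^*=E^*$, or both sets have interior points and $\langle u,y\rangle\ne0$ for every barrier $y$ and every $u\ne0$ bounded above on $D^*$.*

(2) *It holds for all primal and dual feasible pairs $(f,g)$ iff $D$ is open, or $D^*$ is open, or both sets have interior points and $\langle u,y\rangle\ne0$ for every support $y$ and every $u\ne0$ attaining its supremum on $D^*$.*

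**Proof.** We use two standard facts [13]. The sets $\{f+\ell\le c\}$, $c\in\mathbb R$, are all bounded iff $-\ell\in\operatorname{int}D^*$. A vector $u$ is a recession vector of the nonempty ones iff $\sup_{D^*}u\le\langle u,-\ell\rangle$.

*"If part".* Under the first alternative, (a) holds and there are no barriers (resp. supports). Under the second, all level sets (resp. low level sets) are bounded. Under the third, (a) holds, and $f\ge y_0+r\|\cdot\|-M$ for some $y_0\in E^*$, $r>0$ and $M\in\mathbb R$. A direction $\xi$ of $\{f+\ell\le c\}$ then satisfies $\langle\xi,y_0+\ell\rangle\le-r$, so it is a nonzero recession vector. It is bounded above on $D^*$, and it attains its supremum at $-\ell$ when $f+\ell$ is bounded below. The hypothesis and Lemma 2.1 give (b). In all three cases Theorem 1.3 applies.

*"Only if part".* Suppose the first two alternatives fail. Then some level set (resp. low level set) is unbounded, and (a) gives $\operatorname{int}D\ne\emptyset$. Passing from $(f,g)$ to $(f^*,g^*(-\,\cdot))$ replaces $(P,Q)$ by $(-Q,-P)$. So $f^*$ has the same duality property as $f$, and $\operatorname{int}D^*\ne\emptyset$ as well. Given $u$ as in the statement, choose $\ell$ with $\langle u,-\ell\rangle=\sup_{D^*}u$, taking $-\ell\in D^*$ in case (2). Then $u/\|u\|$ is a direction of a level set (resp. low level set), and (b) gives $\langle u,y\rangle>0$. □

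In nonreflexive spaces the position of the origin is decisive. We use James's theorem [6]: a bounded closed convex set on which every continuous linear functional attains its infimum is weakly compact.

**Proposition 3.3 (Universal sets which avoid the origin).** *Let $E$ be nonreflexive and $0\notin X$. Then $X$ is universal iff it is weakly compact.*

**Proof.** A weakly compact set has empty horizon, so it is universal. Conversely, let $X$ be universal, and choose $y_0\in E^*$ with $y_0\ge1$ on $X$. By (B), $\langle x,y_0\rangle/\|x\|$ is bounded away from $0$ on $X$. So the convex set $K:=\{x/\langle x,y_0\rangle:x\in X\}$ is bounded.

Let $\ell\in E^*$ and $y:=\ell-(\inf_K\ell)y_0$. If $y=0$, then $\ell$ is constant on $K$. Otherwise, $y\ge0$ on $X$, and there are $x_n\in X$ with $\langle x_n,y\rangle/\langle x_n,y_0\rangle\to0$. By (B) for directions, $(x_n)$ is bounded. A weak\* cluster point $\xi$ has $\langle\xi,y\rangle=0$, so (B) forces $\xi\in E$, and hence $\xi\in X$. Thus $\ell$ attains its infimum on $K$ at $\xi/\langle\xi,y_0\rangle$.

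By James's theorem $\overline K$ is weakly compact, whence $\operatorname{cone}\widetilde X\subset E$. Since $E$ has empty interior in $E^{**}$, property (A) forces $\operatorname{hor}X=\emptyset$. □

**Remark 3.4 (Translations).** Consequently, in a nonreflexive space all translates of $X$ are universal iff $X$ is weakly compact or $X=E$. This is a counterpart of [5, Theorem 4.3] for closed opponents. □

## 4. A characterization of separable reflexive spaces by universal sets

Thickness asks for interior points in the bidual only. We now show that this is strictly weaker than asking for them in $E$, even among universal sets. Closed convex sets which have empty interior but are large in other senses were constructed in separable nonreflexive spaces by Matoušková and Stegall [8]. Ravasini [10] relates such largeness to interior points in the bidual. Here we need more: *every* point of $\widetilde X\setminus E$ will be interior to $\operatorname{cone}\widetilde X$.

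**Proposition 4.1 (A universal set without compactness or interior).** *Every separable nonreflexive Banach space contains a closed convex set $X$, with $0\in X\subset B$, such that*
$$\operatorname{int}\operatorname{cone}X=\emptyset\qquad\text{and}\qquad\emptyset\ne\operatorname{hor}X\subset\operatorname{int}\operatorname{cone}\widetilde X .$$
*This set is universal and not weakly compact.*

**Proof.** Let $\{0\}=E_0\subset E_1\subset\cdots$ be finite-dimensional subspaces with dense union. Take $\xi_0\in E^{**}$ with $\operatorname{dist}(\xi_0,E)>1$. Choose unit functionals $y_m\in E^*$ which vanish on $E_m$ and satisfy $\langle\xi_0,y_m\rangle\ge1$. Define
$$X:=\{x\in E:\operatorname{dist}(x,E_m)^2\le\langle x,y_m\rangle\text{ for all }m\ge0\},$$
$$U:=\{\zeta\in E^{**}:\inf_m\langle\zeta,y_m\rangle>0\}.$$
The set $X$ is closed and convex, contains $0$, and lies in $B$ (take $m=0$). The unit functionals $y_m$ are nonnegative on $\operatorname{cone}X$ and tend to $0$ pointwise on $E$. So this cone has empty interior.

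The set $U$ is open and contains $\xi_0$. Since $\operatorname{dist}(\cdot,E_m)$ is weak\* lower semicontinuous on $E^{**}$, each $\xi\in\widetilde X$ satisfies $\langle\xi,y_m\rangle\ge\operatorname{dist}(\xi,E)^2$ for all $m$. Hence $\operatorname{hor}X=\widetilde X\setminus E\subset U$.

We claim that $U\subset\operatorname{cone}\widetilde X$. Let $\|\zeta\|\le1$ and $c:=\inf_m\langle\zeta,y_m\rangle\in(0,1]$. Let $V$ be a weak\*-closed convex weak\* neighborhood of $\zeta$. Put $m_0:=0$ and $m_1:=1$. By Goldstine's theorem and density, we can choose successively, for $j\ge1$, points $u_j\in B\cap V$ and integers $m_{j+1}>m_j$ with
$$\langle u_j,y_m\rangle>c/2\ \text{ for }m<m_j,\qquad u_j\in E_{m_{j+1}}.$$
Set $\theta:=4/(4+c)\ge4/5$ and $u:=\sum_{j\ge1}(1-\theta)\theta^{j-1}u_j\in V$.

Let $m_j\le m<m_{j+1}$, with $j\geq0$. Then $u_i\in E_m$ for $i<j$, and $\langle u_i,y_m\rangle>c/2$ for $i>j$. Therefore
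$$\langle u,y_m\rangle\ge\tfrac c2\theta^j-(1-\theta)\theta^{j-1}=\tfrac c4\theta^j,\qquad\operatorname{dist}(u,E_m)^2\le\theta^{2j-2}\le2\theta^j .$$
These inequalities give $\frac c8u\in X$. As $V$ is arbitrary, $\frac c8\zeta\in\widetilde X$, which proves the claim.

In particular $\xi_0\in\operatorname{cone}\widetilde X$, so $\operatorname{hor}X\ne\emptyset$. Property (A) is now clear. A nonzero functional which is nonnegative on $X$ is nonnegative on the open set $U$, hence positive there. So (B) holds, and Theorem 1.1 applies. □

**Theorem 4.2 (Reflexivity characterization).** *For a separable Banach space $E$ the following are equivalent:*

(1) *$E$ is reflexive;*

(2) *every universal subset of $E$ is weakly compact or generates a cone with interior points;*

(3) *every $f\in\Gamma(E)$ which satisfies the Fenchel equality with all $g\in\Gamma(E)$ has weakly compact level sets or a domain with interior points.*

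**Proof.** If $E$ is reflexive, Proposition 3.1 gives (2), and condition (a) of Theorem 1.3 gives (3).

If $E$ is not reflexive, the set $X$ of Proposition 4.1 violates (2). Let $f$ be the square of its gauge. Then $f\in\Gamma(E)$, $D=\operatorname{cone}X$ and $\widehat D=\operatorname{cone}\widetilde X$. Since the gauge dominates the norm, each level set of $f$ lies in a multiple of $X$. So it has no directions, and its horizon lies in $U\subset\operatorname{int}\widehat D$. Each barrier has infimum $0$ on the cone $D$ and is positive on $U$. By Theorem 1.3, $f$ satisfies the Fenchel equality with every $g\in\Gamma(E)$. Yet $\operatorname{int}D=\emptyset$, and $\{f\le1\}=X$ is not weakly compact. So (3) fails. □
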